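# Federated Submodular Maximization without Magnitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated continuous greedy (Rafiey, 2024), a client answers the server with a matroid base. This says which elements the client wants but not how much, so the known guarantee assumes that all clients have similar gradients. We ask how well a sum of monotone submodular functions can be maximized from magnitude-free answers when the gradients are arbitrary. Let $\kappa$ be the ratio of the largest to the average client value at an optimal solution. If each function is known only up to scale, the best polynomial-time approximation ratio is $1-\mathrm e^{-1/\kappa}$. It is attained with messages that name a single element. If clients can only rank their marginal gains, the best ratio at matroid rank $r$ lies between $1/(\kappa B_r+2)$ and $1/(\kappa B_r)$, where $B_r=\sum_{j=1}^r\frac{2}{2j-1}$. The latter value is exact for modular functions. Comparisons between sets remove the dependence on $r$. Best bases alone are no better, up to a constant factor, than a random solution.

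## 1 Introduction

A set function $f:2^E\to\mathbb R$ is *submodular* if the gain $f(S\cup\{e\})-f(S)$ of a new element can only fall as $S$ grows. Many objectives in summarization, facility location and public choice are weighted sums of such functions, one for each participant. Standard algorithms need the participants to report their gains in a common unit. Often they cannot.

**Example 1.1 (Movie Recommendation).** A service selects $r$ movies, and each viewer watches the best of them. A viewer can say which of two movies she prefers, and perhaps that one is worth twice the other. Her five stars need not equal anyone else's. The service would still like to maximize total enjoyment.

**Federated setting.** The algorithm FedCG of Rafiey (2024) happens to need no common unit. Each client sends the base best aligned with its gradient, and the server moves along the average of these bases. The guarantee is $(1-1/\mathrm e)\mathrm{OPT}$ minus roughly $r\gamma$. Here $\gamma$ bounds the coordinatewise distance between any client's gradient and the average gradient during the run. Rafiey points out that some assumption is needed, because a base conveys no magnitudes. We ask what the absence of magnitudes actually costs.

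**Problem definition and setting.** Let $(E,\mathcal I)$ be a matroid of rank $r$ on $n$ elements. Client $i\in[N]$ has a public weight $p_i>0$, with $\sum_ip_i=1$, and a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. The goal is

$$\mathrm{OPT}=\max_{S\in\mathcal I}F(S),\qquad F=\sum_{i=1}^Np_if_i .$$

We assume $\mathrm{OPT}>0$. The *ratio* of an algorithm with output $S$ is $\mathbb E F(S)/\mathrm{OPT}$.

Some parameter is unavoidable, since one unidentified client could dominate $F$. We call an instance **$\kappa$-balanced** if some optimal solution $O$ satisfies

$$f_i(O)\le\kappa\,\mathrm{OPT}\qquad\text{for all }i. \tag{1}$$

This constrains one value of each function. Even for $\kappa=1$, the clients may care about disjoint sets of elements.

**Example 1.2 (Maximum Coverage).** Here $1/\kappa$ is the weight of the clients covered by an optimal solution. With the value $\gamma=1$ that Rafiey gives for this problem, the error $r\gamma$ is at least $\mathrm{OPT}$.

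**Constraints.** We study four limits on what an algorithm learns. Below, $\widehat f_i$ is the multilinear extension of $f_i$, and the algorithm chooses the query.

1. *Best bases:* it learns a maximum-weight base for $\nabla\widehat f_i(x)$, as in FedCG.
2. *Rankings:* it learns the weak order of the coordinates of $\nabla\widehat f_i(x)$. This is all that a client needs to compute its best base.
3. *Comparisons:* it learns whether $f_i(A)\le f_i(B)$.
4. *Scale-free:* it has value oracles, but its output distribution must not change when each $f_i$ is multiplied by its own positive constant.

**Our contributions.** Put $B_r=\sum_{j=1}^r\frac2{2j-1}=\ln r+1.96\ldots+o(1)$. Up to an arbitrarily small $\varepsilon$, we obtain the following worst-case ratios on $\kappa$-balanced instances.

| Information | Achievable | Cannot be exceeded |
|---|---|---|
| Best bases (cardinality constraint) | $r/n$ | $3r/n$ |
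| Rankings, modular functions | $1/(\kappa B_r)$ | $1/(\kappa B_r)$ |
| Rankings | $1/(\kappa B_r+2)$ | $1/(\kappa B_r)$ |
| Comparisons | $1/(200\kappa)$ | $1/(2\kappa)$ |
| Scale-free, polynomially many queries | $1-\mathrm e^{-1/\kappa}$ | $1-\mathrm e^{-1/\kappa}$ |

- One server algorithm gives the positive results in the last four rows. It needs $\tilde O(n/\varepsilon^2)$ messages in total, independently of $N$, and each message names at most one element (Section 3).
- The scale-free version does not need to know $\kappa$. If the gradients are within $\gamma$ throughout the matroid polytope, its additive error is $O((r\gamma)^2/\mathrm{OPT})$, and never more than $r\gamma/\mathrm e$ (Corollary 3.4).
- The ranking bounds hold for every $r\ge1$ and every real $\kappa\ge1$ (Section 4). Their logarithmic loss comes from comparing single elements, and disappears when sets can be compared (Section 5).

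### 1.1 Related Work

**Federated submodular maximization.** Continuous greedy achieves $1-1/\mathrm e$ (Calinescu et al., 2011), which is optimal for polynomially many value queries (Nemhauser and Wolsey, 1978). Rafiey (2024) notes that this ratio survives in the federated setting when clients upload their gradients. Tran et al. (2026) build on FedCG to study robustness and decentralization. A recent preprint (arXiv:2612.48037) treats a single function accessed by comparisons, where clients need not be weighed against each other.

**Distortion in voting.** The welfare lost by using rankings was introduced by Procaccia and Rosenschein (2006). For one winner among $n$ candidates and normalized utilities, the loss is $\Theta(\sqrt n)$ (Boutilier et al., 2015; Ebadian et al., 2024). For additive utilities over budgeted sets it is $O(\sqrt n\log n)$ (Benadè et al., 2021).

Closest to Section 4 is the $O(\log n)$-proportionally fair rule of Ebadian et al., which yields ratio $\Omega(1/(\kappa\log n))$ for $r=1$. Stable lotteries (Cheng et al., 2020) are a related tool. For $r=\kappa=1$, our ratio $1/2$ is the one given by maximal lotteries (Fishburn, 1984). To our knowledge, the dependence on $r$ and $\kappa$ had not been determined, even for modular functions.

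**Nash welfare and prices.** The lottery that maximizes Nash welfare is scale-free and satisfies $\sum_ip_if_i(O)/\mathbb Ef_i(S)\le1$ (see Fain et al., 2018). It therefore has ratio $1/\kappa$, but computing it includes exact submodular maximization. Local optima of Nash-type objectives give fairness guarantees that lose a factor of 2 (Munagala et al., 2022; Mavrov et al., 2023).

We borrow personalized prices from the Lindahl equilibrium (Foley, 1970), which Nguyen et al. (2025) adapt to ordinal preferences. Our server uses the log-barrier method from bandit learning (Foster et al., 2016; Wei and Luo, 2018).

## 2 Preliminaries

For a vector $v$, write $v(S)=\sum_{e\in S}v(e)$. Write $z^+=\max\{z,0\}$.

**Multilinear extension.** Let $R\sim x$ contain each element $e$ independently with probability $x(e)$, and put $\widehat f(x)=\mathbb Ef(R)$. For monotone submodular $f$, the gradient $g=\nabla\widehat f(x)$ is nonnegative, and

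$$\mathbb E[f(R\cup\{e\})-f(R)]=(1-x(e))\,g(e).$$

Summing over $e\in O$ and using submodularity and monotonicity gives

$$g(O)\ge f(O)-\widehat f(x)\qquad\text{for every }O\subseteq E. \tag{2}$$

**Matroids and matroid polytopes.** Let $\mathcal P=\operatorname{conv}\{\mathbf 1_I:I\in\mathcal I\}$. We delete loops, so that $\frac1n\mathbf 1\in\mathcal P$. Given $x\in\mathcal P$, randomized pipage rounding returns $S\in\mathcal I$ with $\mathbb Ef(S)\ge\widehat f(x)$ for every submodular $f$. It runs in polynomial time and never queries $f$ (Calinescu et al., 2011).

**The continuous greedy step.** Since the scales are unknown, we need a multiplicative bound on the discretization error.

**Lemma 2.1.** *Let $x\in[0,1-\varepsilon]^E$, $v\in\mathcal P$ and $0\le\eta\le\varepsilon^2/r$. For every monotone $f$,*
$$\widehat f(x+\eta v)-\widehat f(x)\ge(1-\varepsilon)\eta\,\langle v,\nabla\widehat f(x)\rangle .$$

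All proofs are in the appendices.

## 3 Priced Continuous Greedy

The messages of FedCG are too weak, however the server uses them.

**Proposition 3.1 (Best bases).** *Let $n=mr$ with an integer $m\ge2$. Every algorithm that learns only best bases has ratio at most $3r/n$ on some $1$-balanced modular instance with a cardinality constraint.*

Under a cardinality constraint, a uniformly random $r$-set already has ratio $r/n$.

**Algorithm description.** In our algorithm the server announces its next direction $v$, and the clients respond to it. A *price rule* tells a client how to compute, from $x$ and $v$, a vector $\pi\ge0$ with

$$\langle v,\pi\rangle\le1 .$$

The server will ensure that every independent set is cheap on average. Each price rule will ensure that a client who prices $O$ cheaply is making good progress toward $f_i(O)$.

> **Algorithm 1: Priced Continuous Greedy (PriceCG)**
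>
> **Input:** $\mathcal P$, a price rule, $\varepsilon\in(0,1/10]$, and any $K\ge1$.
>
> Set $T=\lceil n\varepsilon^{-2}\ln(n/\varepsilon)\rceil$, $\eta=(1-\varepsilon)/T$ and $x^0=w^0=\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. The server computes $v^t=\arg\max_{v\in\mathcal P}\{\sum_e\ln v(e)+\varepsilon\langle w^t,v\rangle\}$.
> 2. It draws $K$ clients independently according to $p$ and sends them $x^t$ and $v^t$.
> 3. Each drawn client $i$ computes its prices $\pi_i^t$. It votes for $e$ with probability $v^t(e)\pi^t_i(e)$, and abstains with the remaining probability.
> 4. Secure aggregation returns $\Delta^t(e)$, the number of votes for $e$ divided by $K$.
> 5. The server sets $w^{t+1}(e)=w^t(e)+\Delta^t(e)/v^t(e)$ and $x^{t+1}=x^t+\eta v^t$.
>
> **Output:** the pipage rounding $S$ of $x^T$.

For the analysis, imagine that every client computes its prices in every round, whether or not it is drawn. For a fixed $O\in\mathcal I$, let $\bar\pi_i=\frac1T\sum_t\pi_i^t(O)$.

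**Lemma 3.2 (Bounded prices).** *For every price rule and every $O\in\mathcal I$, we have $\sum_ip_i\,\mathbb E\bar\pi_i\le(1-\varepsilon)^{-3}$.*

### 3.1 Proportional Prices and the Scale-Free Ratio

Under the *proportional rule*, a client computes an estimate $\tilde g$ of its gradient, specified in Appendix B, and uses

$$\pi=\tilde g/\langle v,\tilde g\rangle ,$$

with $\pi=0$ if $\tilde g=0$. The guarantee is expressed through

$$\phi(y)=\begin{cases}1-y/\mathrm e,&0\le y\le1,\\ 1-\mathrm e^{-1/y},&y\ge1.\end{cases}$$

**Theorem 3.3.** *With the proportional rule, Algorithm 1 is scale-free and runs in polynomial time. For every $O\in\mathcal I$ there are $y_i\ge0$ with $\sum_ip_iy_i\le1$ such that*
$$\mathbb Ef_i(S)\ge(\phi(y_i)-7\varepsilon)\,f_i(O)\qquad\text{for all }i.$$
*In particular, for every $\kappa\ge1$ and every $\kappa$-balanced instance,*
$$\mathbb EF(S)\ge(1-\mathrm e^{-1/\kappa}-7\varepsilon)\,\mathrm{OPT}.$$

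Thus magnitudes are unnecessary whenever some optimal solution benefits all clients equally. Small departures from equality have only a second-order cost.

**Corollary 3.4 (Bounded heterogeneity).** *Let $O$ be optimal and let $\Gamma=\max_i|f_i(O)-\mathrm{OPT}|$. The same algorithm satisfies*
$$\mathbb EF(S)\ge\Big(1-\frac1{\mathrm e}-7\varepsilon\Big)\mathrm{OPT}-\frac1{\mathrm e}\min\Big\{\Gamma,\ \frac{3\Gamma^2}{\mathrm{OPT}}\Big\}.$$
*If $\|\nabla\widehat f_i-\nabla\widehat F\|_\infty\le\gamma$ on $\mathcal P$ for all $i$, then $\Gamma\le r\gamma$.*

The ratio in Theorem 3.3 is optimal for every $\kappa$.

**Theorem 3.5.** *Fix $\kappa\ge1$ and $\varepsilon>0$. No scale-free algorithm with polynomially many value queries has ratio $1-\mathrm e^{-1/\kappa}+\varepsilon$ on all $\kappa$-balanced instances. This holds for cardinality constraints, even if the algorithm is centralized and knows $\kappa$.*

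## 4 Priced Continuous Greedy with Rankings

A client who knows only the order of its marginal gains cannot use proportional prices. Instead, it prices an element by how much of $v$ it ranks at least as high.

**Algorithm description.** The client sorts $E$ by nonincreasing gradient coordinate, breaking ties in a fixed way. Let $s(e)$ be the $v$-mass of the prefix that ends with $e$. Given $\kappa$, the *ranking rule* is

$$\pi(e)=2\kappa\,h\Big(\frac{s(e)}\alpha\Big),\qquad h(s)=\max_{j\in[r]}\Big(\frac1j-\frac s{j^2}\Big)^+,\qquad\alpha=\frac2{\kappa B_r}.$$

The $j$-th line in the definition of $h$ protects a client whose value for $O$ is spread over $j$ elements.

**Lemma 4.1 (Progress from rankings).** *The ranking rule satisfies $\langle v,\pi\rangle\le1$. If $g$ is the client's gradient and $|O|\le r$, then*
$$\langle v,g\rangle\ge\alpha\Big(1-\frac{\pi(O)}{2\kappa}\Big)^+g(O).$$

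**Theorem 4.2.** *On $\kappa$-balanced instances of rank $r$, Algorithm 1 with the ranking rule has ratio at least $(1-6\varepsilon)/(\kappa B_r+2)$. If the functions are modular, its ratio is at least $(1-6\varepsilon)/(\kappa B_r)$.*

The function $h$ also describes the hardest instances.

**Theorem 4.3.** *Let $r\ge1$, $\kappa\ge1$ and $\varepsilon>0$. Every algorithm that learns only rankings has ratio at most $1/(\kappa B_r)+\varepsilon$ on some $\kappa$-balanced modular instance over a uniform matroid of rank $r$. No limit on computation or communication is assumed.*

## 5 Comparisons of Sets in the Federated Setting

The ranking rule spreads its unit budget over about $\log r$ scales of $s(e)$. A client who can compare sets can find out which scales matter. It examines polynomially many price lists and chooses the one under which it can afford the least. The enumeration adapts a guessing technique of Chekuri and Khanna (2005).

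**Algorithm description.** The client draws $R\sim x$ and considers $f'(A)=f(R\cup A)-f(R)$. It sorts the elements by $g(e)=f'(\{e\})$ and defines $s(e)$ as in Section 4. With $L=\lceil\log_2r\rceil+1$, let

$$E_0=\{e:4\kappa s(e)<1\},\qquad E_j=\{e:2^{j-1}\le4\kappa s(e)<2^j\}\quad(j\in[L]),$$

and let $E_\infty$ contain the remaining elements. The *comparison rule* has three steps.

1. For each $c\in\mathbb Z_{\ge0}^L$ with $\sum_jc_j\le2L$, define prices $\pi_c$. They equal $2\kappa$ on $E_0$, $\kappa c_j/(2^jL)$ on $E_j$, and $0$ on $E_\infty$.
2. For each such $c$ and each $d\in\mathbb Z^L_{\ge0}$ with $\sum_jd_j\le3L$, run greedy for $f'$ on the partition matroid
$$\{A\subseteq E_1\cup\dots\cup E_L:\ \pi_c(A\cap E_j)\le\kappa d_j/L\text{ for all }j\}.$$
Let $W_c$ be the best result over all $d$.
3. Use the prices $\pi_c$ for which $f'(W_c)$ is smallest.

There are at most $8^L$ vectors $c$ and $16^L$ vectors $d$. The rule therefore needs only polynomially many comparisons.

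**Lemma 5.1 (Progress from comparisons).** *The comparison rule satisfies $\langle v,\pi\rangle\le1$. If $|O|\le r$, then*
$$98\kappa\langle v,g\rangle+f(R)\ge\Big(1-\frac{\pi(O)}{2\kappa}\Big)f(O).$$

**Theorem 5.2.** *On $\kappa$-balanced instances, Algorithm 1 with the comparison rule and $\varepsilon=10^{-3}$ has ratio at least $1/(200\kappa)$. No algorithm that uses only comparisons guarantees a ratio above $1/(2\kappa)$.*

## 6 Conclusions and Future Work

We determined the cost of withholding magnitudes for scale-free algorithms, and for rankings of modular functions. For rankings of submodular functions, the reciprocal of the optimal ratio is determined up to an additive 2. Closing this gap and finding the right constant for comparisons remain open. Our guarantees hold in expectation, and we have not optimized the $\tilde O(n/\varepsilon^2)$ sequential rounds. The ranking and comparison rules take $\kappa$ as input, and it would be interesting to know what is lost without it.

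## References

- G. Benadè, S. Nath, A. Procaccia, N. Shah. Preference elicitation for participatory budgeting. *Management Science*, 2021.
- C. Boutilier, I. Caragiannis, S. Haber, T. Lu, A. Procaccia, O. Sheffet. Optimal social choice functions: A utilitarian view. *Artificial Intelligence*, 2015.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
- C. Chekuri, S. Khanna. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM J. Comput.*, 2005.
- Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *ACM TEAC*, 2020.
- S. Ebadian, A. Kahng, D. Peters, N. Shah. Optimized distortion and proportional fairness in voting. *ACM TEAC*, 2024.
- B. Fain, K. Munagala, N. Shah. Fair allocation of indivisible public goods. *EC*, 2018.
- P. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econ. Stud.*, 1984.
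- M. Fisher, G. Nemhauser, L. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study*, 1978.
- D. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.
- D. Foster, Z. Li, T. Lykouris, K. Sridharan, É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
- I.-A. Mavrov, K. Munagala, Y. Shen. Fair multiwinner elections with allocation constraints. *EC*, 2023.
- K. Munagala, Y. Shen, K. Wang, Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. *SODA*, 2022.
- G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 1978.
- T. Nguyen, H. Song, Y.-S. Lin. A few good choices. Preprint, 2025.
- A. Procaccia, J. Rosenschein. The distortion of cardinal preferences in voting. *CIA*, 2006.
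- A. Rafiey. Decomposable submodular maximization in federated setting. *ICML*, 2024. arXiv:2402.00138.
- D. A. Tran, D. Truong, D. Le. DeFSM: Robust and efficient decentralization of federated submodular maximization. arXiv:2611.11866, 2026.
- C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- *Submodular maximization with comparison oracle: Continuous greedy without values.* arXiv:2612.48037.

## Appendix A. Preliminary Results and Analysis of the Server

**Quick overview.** We first prove the statements that do not depend on a price rule. Appendices B, C and D then bound one client's progress in terms of $\bar\pi_i$, sum over the clients, and prove the corresponding impossibility result.

*Proof of Lemma 2.1.* Put $q(e)=\eta v(e)/(1-x(e))$, so that $q(E)\le\eta r/\varepsilon\le\varepsilon$. Draw $R\sim x$ and $R'\sim q$ independently. Then $R\cup R'\sim x+\eta v$, and $\Pr[R'=\{e\}]\ge(1-\varepsilon)q(e)$. By monotonicity we may discard the outcomes in which $R'$ is not a singleton. The expected gain is therefore at least
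$$\sum_e(1-\varepsilon)\,q(e)\,(1-x(e))\,\partial_e\widehat f(x)=(1-\varepsilon)\eta\langle v,\nabla\widehat f(x)\rangle.\qquad\square$$

*Proof of Proposition 3.1.* Split $E$ into blocks $E_1,\dots,E_m$ of size $r$, and take $m$ clients of equal weight. For a hidden index $b$, let
$$f_b(S)=|S\cap E_b|,\qquad f_i(S)=|S\cap E_b|+2|S\cap E_i|\quad(i\ne b).$$
Under $F$, elements of $E_b$ have weight $1$, and all others have weight $2/m\le1$. So $E_b$ is optimal, and it gives every client value $r$.

The unique best base of client $i$ is $E_i$, for every $x$ and every $b$. Hence the output distribution does not depend on $b$. Its expected value, averaged over $b$, is at most $r/m+2r/m$. $\square$

### A.1 Bounding the Prices

*Proof of Lemma 3.2.* Let $\Psi(w)=\max_{v\in\mathcal P}\{\sum_e\ln v(e)+\varepsilon\langle w,v\rangle\}$. Take a positive $v\in\mathcal P$ and put $\xi_e=v(e)/v^t(e)$. First-order optimality of $v^t$ says that $\sum_e(\xi_e-1)+\varepsilon\langle w^t,v-v^t\rangle\le0$. Thus
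$$\sum_e\ln v(e)+\varepsilon\langle w^t,v\rangle\le\Psi(w^t)-\sum_e(\xi_e-1-\ln\xi_e). \tag{3}$$
Add $\varepsilon\langle w^{t+1}-w^t,v\rangle=\varepsilon\sum_e\Delta^t(e)\xi_e$ to both sides, and maximize the right side over each $\xi_e>0$ separately. Since $\Delta^t(E)\le1$,
$$\Psi(w^{t+1})-\Psi(w^t)\le-\sum_e\ln\big(1-\varepsilon\Delta^t(e)\big)\le\frac\varepsilon{1-\varepsilon}.$$
Also $\Psi(\mathbf 0)\le0$. Evaluating the objective at $(1-\varepsilon)\mathbf 1_O+\frac\varepsilon n\mathbf 1\in\mathcal P$ gives
$$\varepsilon(1-\varepsilon)\,w^T(O)-n\ln(n/\varepsilon)\le\Psi(w^T)\le\frac{\varepsilon T}{1-\varepsilon}.$$
Because $n\ln(n/\varepsilon)\le\varepsilon^2T$, every execution satisfies
$$\frac{w^T(O)}T\le\frac1{(1-\varepsilon)^2}+\frac\varepsilon{1-\varepsilon}\le\frac1{(1-\varepsilon)^3}.$$
Given the history and the prices of round $t$, the expectation of $\Delta^t(e)/v^t(e)$ is $\sum_ip_i\pi^t_i(e)$. So $\mathbb Ew^T(O)/T=\sum_ip_i\mathbb E\bar\pi_i$. $\square$

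**Precision.** We state all bounds for exact arithmetic. By (3), a feasible point whose objective value is within a small $\zeta$ of the optimum agrees with $v^t$ in every coordinate up to a factor $1\pm O(\sqrt\zeta)$. The ellipsoid method finds such a point in polynomial time. Using it multiplies the bound of Lemma 3.2 by $1+O(\sqrt\zeta)$. All other arguments need only that $v^t\in\mathcal P$ is positive.

### A.2 From One Client to the Objective

When analyzing one client, we drop its index and write $a=f(O)$ and $u_t=\widehat f(x^t)$. The sequence $u_t$ is nondecreasing and starts at $0$. Since $x^T\in\mathcal P$, rounding gives $\mathbb Ef(S)\ge\mathbb Eu_T$. We have $x^t\in[0,1-\varepsilon]^E$ and $T\ge r/\varepsilon^2$, so Lemma 2.1 gives
$$u_{t+1}-u_t\ge\frac{(1-\varepsilon)^2}T\,\langle v^t,\nabla\widehat f(x^t)\rangle. \tag{4}$$

**Lemma A.1.** *Let $O$ be an optimal solution satisfying (1), and let $\lambda\ge0$. Suppose that every client satisfies*
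$$\mathbb Eu_T\ge(1-\varepsilon)^2\lambda\Big(1-\frac{\mathbb E\bar\pi}{2\kappa}\Big)a .$$
*Then the ratio is at least $(1-6\varepsilon)\lambda/2$.*

*Proof.* By (1) and Lemma 3.2, $\sum_ip_if_i(O)\mathbb E\bar\pi_i\le\kappa(1-\varepsilon)^{-3}\mathrm{OPT}$. The ratio is therefore at least
$$\lambda\Big((1-\varepsilon)^2-\frac1{2(1-\varepsilon)}\Big)\ge\lambda\Big(\frac12-3\varepsilon\Big).\qquad\square$$

## Appendix B. Proofs for Scale-Free Algorithms

### B.1 Gradient Estimation

Let $\tau=\varepsilon/(2n)$. The client draws $\lceil\tau^{-2}\ln(2nT/\varepsilon)\rceil$ independent sets $R\sim x$. It defines $\tilde g(e)$ as $\tau f(\{e\})$ plus the empirical mean of $f(R\cup\{e\})-f(R\setminus\{e\})$. Scaling $f$ scales $\tilde g$ and leaves the prices unchanged, so the algorithm is scale-free.

Each sample lies in $[0,f(\{e\})]$. By Hoeffding's inequality and a union bound, the following holds for any fixed client with probability at least $1-\varepsilon$:
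$$\partial_e\widehat f(x^t)\le\tilde g^t(e)\le\partial_e\widehat f(x^t)+2\tau f(\{e\})\qquad\text{for all }e\text{ and }t. \tag{5}$$

### B.2 Putting Everything Together: Proof of Theorem 3.3

The function $1-\mathrm e^{-1/y}$ has second derivative $\mathrm e^{-1/y}(2y-1)/y^4$, and its tangent at $y=1$ is $1-y/\mathrm e$. Hence $\phi$ is convex and decreasing. The inequality $\mathrm e^{z-1}\ge z$ gives
$$1-y/\mathrm e\le\phi(y)\le1-\mathrm e^{-1/y}\qquad(y>0). \tag{6}$$

Fix a client and put $Y=(1-\varepsilon)^3\bar\pi$. We claim that whenever (5) holds,
$$u_T\ge(\phi(Y)-6\varepsilon)\,a. \tag{7}$$
This is clear if $u_T\ge a$, so suppose that $u_T<a$. By (2) and (5), $\tilde g^t(O)\ge a-u_t>0$. Thus $\pi^t(O)>0$, and
$$\langle v^t,\tilde g^t\rangle=\frac{\tilde g^t(O)}{\pi^t(O)}\ge\frac{a-u_t}{\pi^t(O)}.$$
Combining this with (4), (5) and $1-z\le\mathrm e^{-z}$,
$$a-u_{t+1}\le(a-u_t)\exp\Big(-\frac{(1-\varepsilon)^2}{T\pi^t(O)}\Big)+2\tau\eta\sum_ev^t(e)f(\{e\}).$$
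The arithmetic–harmonic mean inequality gives $\frac1T\sum_t1/\pi^t(O)\ge1/\bar\pi$. Unrolling the recursion therefore yields
$$a-u_T\le a\,\mathrm e^{-(1-\varepsilon)^5/Y}+2\tau\sum_ex^T(e)f(\{e\}).$$
By monotonicity, $x^T(e)f(\{e\})\le u_T<a$ for every $e$, so the last term is at most $\varepsilon a$. By concavity of $z\mapsto1-\mathrm e^{-z}$ and (6),
$$1-\mathrm e^{-(1-\varepsilon)^5/Y}\ge(1-\varepsilon)^5(1-\mathrm e^{-1/Y})\ge\phi(Y)-5\varepsilon .$$
This proves (7).

Failure of (5) costs at most $\varepsilon a$ in expectation. Set $y_i=\mathbb EY_i$. Jensen's inequality gives $\mathbb Ef_i(S)\ge(\phi(y_i)-7\varepsilon)f_i(O)$, and Lemma 3.2 gives $\sum_ip_iy_i\le1$.

Finally, let $O$ be an optimal solution satisfying (1). The numbers $q_i=p_if_i(O)/\mathrm{OPT}$ sum to one, and $q_i\le\kappa p_i$. Hence
$$\sum_iq_i\phi(y_i)\ge\phi\Big(\sum_iq_iy_i\Big)\ge\phi(\kappa)=1-\mathrm e^{-1/\kappa}.\qquad\square$$

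### B.3 Proof of Corollary 3.4

Write $a_i=f_i(O)$ and $d_i=1-1/\mathrm e-\phi(y_i)$. By Theorem 3.3, it suffices to bound $D=\sum_ip_ia_id_i$. From (6) we have $d_i\le(y_i-1)/\mathrm e$, and so $D\le\Gamma/\mathrm e$. This proves the bound when $\Gamma\ge\mathrm{OPT}/3$.

Suppose that $\Gamma<\mathrm{OPT}/3$. Regard $y$ as a function of $z=1-\phi(y)$. For $z\le1/\mathrm e$ it equals $\mathrm ez$. For $z\ge1/\mathrm e$ it equals $1/\ell$, where $\ell=\ln(1/z)\le1$, and there
$$y''=\frac{2-\ell}{z^2\ell^3}\ge\frac1{(z\ell)^2}\ge\mathrm e^2 .$$
Both pieces have slope $\mathrm e$ at $z=1/\mathrm e$. Hence $y_i\ge1+\mathrm ed_i+\frac{\mathrm e^2}2(d_i^+)^2$. Averaging gives
$$\sum_ip_id_i\le-\frac{\mathrm e}2\sum_ip_i(d_i^+)^2 .$$
Since $a_id_i\le(\mathrm{OPT}-\Gamma)d_i+2\Gamma d_i^+$, we obtain
$$D\le\sum_ip_i\Big(2\Gamma d_i^+-\frac{\mathrm e}2(\mathrm{OPT}-\Gamma)(d_i^+)^2\Big)\le\frac{2\Gamma^2}{\mathrm e(\mathrm{OPT}-\Gamma)}\le\frac{3\Gamma^2}{\mathrm e\,\mathrm{OPT}}.$$
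The bound $\Gamma\le r\gamma$ follows by integrating $\nabla\widehat f_i-\nabla\widehat F$ along the segment from $\mathbf 0$ to $\mathbf 1_O$. $\square$

### B.4 Proof of Theorem 3.5

We give each client a hidden optimum, in the manner of Nemhauser and Wolsey (1978), and choose the scales afterwards.

**The functions.** Fix integers $N\ge q\ge1$ with $N/q\le\kappa$, and fix $\delta\in(0,1/2)$. Let $k\to\infty$, and put $\theta=1-1/k$ and $d=\lfloor\delta k\rfloor$. The ground set consists of disjoint blocks $E_1,\dots,E_N$ of size $k^2$. The constraint is $|S|\le qk$, and the $N$ clients have equal weights.

Define $\psi$ on $\{0,\dots,k\}$ by
$$\psi(s)=\theta^s\quad(s\le d),\qquad\psi(s)=\theta^d\Big(1-\frac{s-d}k\Big)\quad(s\ge d).$$
Then $0\le\psi(s)\le\theta^s$ and $\psi(k)\le\delta$. For independent uniformly random $k$-subsets $A_i\subseteq E_i$, let
$$f_i(S)=\min\big\{1-\delta,\ 1-\psi(|S\cap A_i|)\,\theta^{|S\cap(E_i\setminus A_i)|}\big\}.$$
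Write $s$ and $s'$ for the two cardinalities. Before truncation, the gain of a new element is $\theta^{\min(s,d)+s'}/k$ in $A_i$ and $\psi(s)\theta^{s'}/k$ in $E_i\setminus A_i$. Both are nonnegative and nonincreasing in $s$ and $s'$. Truncation preserves monotone submodularity, so $f_i$ is monotone submodular. Moreover $f_i(A_i)=1-\delta$.

**Hiding the optima.** Let $f_i^0(S)=\min\{1-\delta,1-\theta^{|S\cap E_i|}\}$. We have $f_i(S)=f^0_i(S)$ if $|S\cap E_i|\ge k\ln(1/\delta)$ or if $|S\cap A_i|\le d$. A given $(d+1)$-subset of $E_i$ lies in $A_i$ with probability at most $k^{-(d+1)}$. So for every fixed $S$,
$$\Pr[f_i(S)\ne f_i^0(S)]\le\frac{(\ln(1/\delta))^{d+1}}{(d+1)!}\le2^{-\Omega(k)}.$$

Fix the algorithm's random bits and run it on $(f_i^0)$. Take a union bound over its queries and its output. With probability $1-o(1)$, the run on $(f_i)$ is identical, and its output satisfies $f_i(S)=f_i^0(S)$ for all $i$. By concavity, every feasible $S$ has $\frac1N\sum_if^0_i(S)\le1-\theta^{qk/N}$. We can therefore fix the sets $A_i$ so that, over the algorithm's random bits,
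$$\frac1N\sum_i\mathbb Ef_i(S)\le1-\mathrm e^{-q/N}+o(1).$$

**Choosing the scales.** Let $G$ consist of the $q$ clients with smallest $\mathbb Ef_i(S)$. Multiply the functions of all other clients by $\delta$. The output distribution does not change, so in the new instance
$$\mathbb EF(S)\le\frac qN\big(1-\mathrm e^{-q/N}+o(1)\big)+\delta .$$
The feasible set $\bigcup_{i\in G}A_i$ shows that $\mathrm{OPT}\ge(1-\delta)q/N$. No client's value exceeds $1-\delta$, so the instance is $\kappa$-balanced. The ratio is at most
$$\frac{1-\mathrm e^{-q/N}+\delta\kappa+o(1)}{1-\delta}.$$
Choose $N/q$ close enough to $\kappa$ and $\delta$ small enough. $\square$

## Appendix C. Proofs for Rankings

### C.1 The Envelope

The lines $1/j-s/j^2$ with indices $j$ and $j+1$ cross at $\sigma_j=j(j+1)/(2j+1)$, at height $1/(2j+1)$. These crossing points increase with $j$. Use this definition for $0\le j<r$, and put $\sigma_r=r$. Let $J(s)=j$ for $s\in(\sigma_{j-1},\sigma_j]$. Then
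$$h(s)=\frac1{J(s)}-\frac s{J(s)^2}\quad\text{on }(0,r],$$
and $h=0$ on $[r,\infty)$.

For $r=1$ the area under $h$ is $1/2$. Passing from rank $j$ to rank $j+1$ adds a triangle with base $[j,j+1]$ and height $1/(2j+1)$. So the area is $B_r/4$. Since $h'=-1/J^2$ almost everywhere and $h(r)=0$, integration by parts gives
$$\int_0^rh(s)\,ds=\int_0^r\frac{s\,ds}{J(s)^2}=\frac{B_r}4,\qquad\text{and hence}\qquad\int_0^r\frac{ds}{J(s)}=\frac{B_r}2. \tag{8}$$

*Proof of Lemma 4.1.* The intervals $(s(e)-v(e),s(e)]$ are disjoint, and $h$ is nonincreasing. Therefore
$$\langle v,\pi\rangle\le2\kappa\int_0^\infty h(s/\alpha)\,ds=\frac{2\kappa\alpha B_r}4=1.$$
Let $o_1,o_2,\dots$ be the elements of $O$ in the client's order. Prices are nonincreasing along this order, so for every $j\le|O|$,
$$\pi(O)\ge j\,\pi(o_j)\ge2\kappa\Big(1-\frac{s(o_j)}{j\alpha}\Big).$$
Thus $s(o_j)\ge jz$, where $z=\alpha(1-\pi(O)/(2\kappa))^+$. It follows that every prefix $Q$ of the order satisfies $v(Q)\ge z\,|O\cap Q|$. The vector $g$ is a nonnegative combination of indicator vectors of prefixes. Hence $\langle v,g\rangle\ge z\,g(O)$. $\square$

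### C.2 Proof of Theorem 4.2

Fix a client and an optimal $O$ satisfying (1). Let $z_t=\alpha(1-\pi^t(O)/(2\kappa))^+$, and let $\bar z$ be the average of the $z_t$. Then
$$0\le\bar z\le\alpha,\qquad\bar z\ge\alpha\Big(1-\frac{\bar\pi}{2\kappa}\Big).$$

If $f$ is modular, its gradient always has $g(O)=a$. Lemma 4.1 and (4) give $u_T\ge(1-\varepsilon)^2\bar za$. Lemma A.1 with $\lambda=\alpha$ gives ratio $(1-6\varepsilon)/(\kappa B_r)$.

In general, (2), (4) and Lemma 4.1 give
$$u_{t+1}-u_t\ge\frac{(1-\varepsilon)^2z_t}T\,(a-u_t).$$
If $u_T<a$, unrolling this recursion gives the first inequality below. If $u_T\ge a$, that inequality is trivial. The second follows from concavity on $[0,\alpha]$:
$$u_T\ge\big(1-\mathrm e^{-(1-\varepsilon)^2\bar z}\big)a\ge(1-\varepsilon)^2\,\frac{\bar z}\alpha\,(1-\mathrm e^{-\alpha})\,a .$$
Apply Lemma A.1 with $\lambda=1-\mathrm e^{-\alpha}$. Since $\lambda\ge\alpha/(1+\alpha)$, we have $\lambda/2\ge1/(\kappa B_r+2)$. $\square$

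### C.3 Proof of Theorem 4.3

**Tier sizes.** Choose a large integer $\Lambda$ such that $\Lambda(\sigma_j-\sigma_{j-1})/j$ is an integer for every $j\in[r]$. Let $j_1\le\dots\le j_M$ be the sequence in which each $j$ occurs that many times. By (8), $M=\Lambda B_r/2$.

Put $s_t=j_1+\dots+j_t$. On $(s_{t-1},s_t]$ we have $J(s/\Lambda)=j_t$, and the integral of $s/j_t^2$ over this interval is $s_t/j_t-1/2$. Using (8) again,
$$\sum_{t=1}^M\frac{s_t}{j_t}=\frac{\Lambda^2B_r}4+\frac M2=\frac{M^2}{B_r}+\frac M2. \tag{9}$$

**The rankings.** Let $m=\lfloor\kappa M\rfloor\ge M$. Both the elements and the equally weighted clients are indexed by $\mathbb Z_m\times\mathbb Z_r$. The constraint is $|S|\le r$. Call $O_b=\{b\}\times\mathbb Z_r$ a *block*.

For $t\in[M]$, the $t$-th *tier* of client $(c,d)$ is $\{c+t\}\times\{d+1,\dots,d+j_t\}$. Let $Q_t$ be the union of this client's first $t$ tiers, so that $|Q_t|=s_t$.

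**The values.** Fix a hidden $b\in\mathbb Z_m$. Call client $(c,d)$ *active with index $t$* if $b=c+t$ with $t\in[M]$. Give such a client the modular function with weight vector $\mathbf 1_{Q_t}/j_t$, and give inactive clients the zero function. Let $F_b$ be the resulting objective.

Each active client values $O_b$ at $1$, so $F_b(O_b)=M/m$. Since the $j_t$ are nondecreasing, an active client values every other block at most at $1$, and clients with index $1$ value it at $0$. All elements of a block have the same weight under $F_b$. So $O_b$ is the unique optimal solution.

By symmetry, the average of $F_b(\{e\})$ over $b$ is the same for all $mr$ elements. Also $F_b(E)=\frac1m\sum_ts_t/j_t$. By (9), every feasible $S$ therefore satisfies
$$\frac1m\sum_b\frac{F_b(S)}{F_b(O_b)}\le\frac1{mM}\sum_t\frac{s_t}{j_t}=\frac M{mB_r}+\frac1{2m}. \tag{10}$$
The right side tends to $1/(\kappa B_r)$ as $\Lambda\to\infty$.

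**Making the rankings independent of $b$.** Add $\delta\sum_{t=1}^M\mathbf 1_{Q_t}$ to each client's weight vector. Then rescale each active client so that it again values $O_b$ at exactly $1$. Every client now ranks its tiers strictly in order, is indifferent within a tier, and gives weight zero to all other elements. This weak order does not depend on $b$, so neither does the algorithm's output distribution.

For small $\delta>0$, the set $O_b$ remains optimal. Inactive clients still value it at $0$, so the instance is $(m/M)$-balanced, and $m/M\le\kappa$. As $\delta\to0$, the average ratio over $b$ obeys (10) up to a vanishing error. Some $b$ therefore gives the required instance. $\square$

## Appendix D. Proofs for Comparisons

*Proof of Lemma 5.1.* For $0\le j\le L$ we have $v(E_j)\le2^j/(4\kappa)$. Hence every candidate price list satisfies
$$\langle v,\pi_c\rangle\le\frac12+\sum_j\frac{c_j}{4L}\le1.$$

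Put $\beta=\langle v,g\rangle$. The claimed inequality is trivial if $\pi(O)\ge2\kappa$. Since $f(O)\le f(R)+f'(O)$, it suffices to show that $\pi(O)<2\kappa$ implies $f'(O)\le98\kappa\beta$. If $\beta=0$, then $f'=0$ because $v$ is positive. So assume $\beta>0$.

*One candidate is good.* Let $G_j$ be the largest value of $g$ on $E_j$, or $0$ if $E_j$ is empty. Consider the step function that equals $g(e)$ on $(s(e)-v(e),s(e)]$ and vanishes beyond $v(E)$. It is nonincreasing and has integral $\beta$. It is at least $G_j$ on the interval $(2^{j-2}/(4\kappa),\,2^{j-1}/(4\kappa)]$. These intervals are disjoint, so
$$\sum_{j=1}^L2^jG_j\le16\kappa\beta .$$
The vector $c^*_j=\lceil2^jLG_j/(16\kappa\beta)\rceil$ therefore has sum at most $2L$. It satisfies $g\le16\beta\,\pi_{c^*}$ on $E_1\cup\dots\cup E_L$. For the vector $c$ that the client chooses,
$$f'(W_c)\le f'(W_{c^*})\le g(W_{c^*})\le16\beta\cdot3\kappa=48\kappa\beta .$$

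*Cheap sets have small value.* Since $\pi(O)<2\kappa$, the set $O$ avoids $E_0$. The numbers $d_j=\lceil L\,\pi(O\cap E_j)/\kappa\rceil$ sum to at most $3L$. So $O\setminus E_\infty$ is independent in one of the partition matroids examined for $c$. Greedy is a $1/2$-approximation for monotone submodular maximization over a matroid (Fisher et al., 1978). Hence
$$f'(O\setminus E_\infty)\le2f'(W_c)\le96\kappa\beta .$$
Each $e\in E_\infty$ has $s(e)\ge2^L/(4\kappa)\ge r/(2\kappa)$, and so $g(e)\le\beta/s(e)\le2\kappa\beta/r$. Thus $f'(O\cap E_\infty)\le2\kappa\beta$. Subadditivity completes the proof. $\square$

*Proof of Theorem 5.2.* Fix a client and an optimal $O$ satisfying (1). Given the history before round $t$, we have $\mathbb Ef(R)=u_t$ and $\mathbb E\langle v^t,g\rangle\le\langle v^t,\nabla\widehat f(x^t)\rangle$. Take expectations in Lemma 5.1, apply (4), and average over $t$:
$$\Big(\frac{98\kappa}{(1-\varepsilon)^2}+1\Big)\mathbb Eu_T\ge\Big(1-\frac{\mathbb E\bar\pi}{2\kappa}\Big)a .$$
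Lemma A.1 applies with $\lambda=1/(99\kappa)$. For $\varepsilon=10^{-3}$, the ratio is at least $0.994/(198\kappa)>1/(200\kappa)$.

For the impossibility result, take the perturbed instances of Appendix C.3 with $r=1$. Replace each modular function by the facility location function $A\mapsto\max_{e\in A}f_i(\{e\})$, with value $0$ on the empty set. The values of feasible sets do not change. Every comparison between sets is determined by the client's tiers, so its answer does not depend on $b$. The bound $1/(\kappa B_1)=1/(2\kappa)$ follows. $\square$
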